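# Asymptotically Optimal Private Real-Time Release of Binomial AR(1) Counts, With and Without the Individual Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** A count changes slowly when the people being counted change slowly. Zhang, Khalili and Liu use this correlation to release a sequence in real time under user-level differential privacy, with a mechanism that reads only the count. We determine how far their results can be improved in their Binomial AR(1) model, where $n$ people follow independent two-state Markov chains. We take the chain parameters to be fixed and known, use concentrated differential privacy, and let the horizon and $n$ grow in proportion.

Among all mechanisms that read only the count, their release rule becomes asymptotically optimal once its coefficients are set to those of a Kalman filter. Mechanisms that read the individual records do strictly better: as the correlation tends to one, they square the relative error up to logarithmic factors. We give such a mechanism and its limiting error in closed form. It is asymptotically optimal when privacy protects the deletion of a record. When privacy protects only replacement, it is optimal within a factor of 4, and for balanced chains within a factor tending to 1 at high privacy.

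CCS Concepts: • **Security and privacy → Privacy protections**.

Additional Key Words and Phrases: differential privacy, sequential data, lower bounds

## 1 INTRODUCTION

Many published sequences count the people who are currently in some state, such as being logged in or in hospital. One person can affect every term of such a sequence, so the noise needed for privacy grows with its length. Consecutive terms are also strongly correlated, which suggests that much of the resulting error can be avoided.

[Zhang et al. 2021] predicts each value from the previous release, mixes the prediction with the true value, and perturbs the mixture. It models counts by the Binomial AR(1) process and compares the method with several alternatives, but gives no lower bound. That method and its competitors all receive the count and nothing else. The curator, however, holds the records behind the count. We ask what the best error is with each kind of access.

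We work in the limit where the population $n$ and horizon $T$ grow in proportion, with the chain and the privacy level fixed. Error is mean squared error divided by the variance of the count.

- **With the count only**, the optimal error is the Kalman filtering error $E_{\rm cnt}$ under independent noise (Theorem 3.1). Adaptive weights, sampling, correlated noise and nonlinear processing cannot lower it.
- **With the records**, an explicit error $E_{\rm rec}<E_{\rm cnt}$ is attainable (Theorem 6.1). It is optimal under deletion privacy, and optimal within a factor of 4 under replacement. For balanced chains the factor tends to 1 at high privacy (Theorem 6.2).
- **The gap is unbounded.** For balanced chains, as the correlation tends to one (Corollary 6.3),
$$E_{\rm rec}\sim\Big(\frac2\pi\,E_{\rm cnt}\log\frac1{E_{\rm cnt}}\Big)^2 .$$

The gap comes from a person who changes state unusually often. A mechanism that sees the records can cap this person's contribution. We show that the count alone cannot reliably reveal such a person, so a mechanism that sees only the count must add enough noise for them even on typical data.

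**Other related works:** Kalman filtering of a perturbed sequence appears in [Fan and Xiong 2014; Le Ny and Pappas 2014]. The latter also splits a filter into square roots placed before and after the noise. The same splitting underlies mechanisms for continual counting [Fichtenberger et al. 2023; Henzinger et al. 2023]. Convex problems of the form (5) arise in linear coding with a delay constraint [Johannesson et al. 2012]. We solve (5) explicitly and show that its value also bounds nonlinear private mechanisms.

It is known that people who rarely change state are cheaper to protect [Erlingsson et al. 2019; Jain et al. 2023; Andersson et al. 2026]. In particular, [Jain et al. 2023] discards items that change too often, and proves worst-case bounds that are tight up to logarithmic factors over a range of parameters. Our stopping rule follows this idea and the individual accounting of [Feldman and Zrnic 2021]. What we add is the exact error in a stochastic model and the separation between the two kinds of access.

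Recent optimality results concern unbiased mechanisms [Nikolov and Tang 2023], additive noise [Wei et al. 2026], matrix factorizations [Kalinin et al. 2026], or event-level counting [Bairaktari et al. 2026]. Our lower bounds allow bias and arbitrary dependence on past data. They build on tracing attacks [Dwork et al. 2015], the mutual information bound of [Russo and Zou 2016], and Le Cam's change-of-measure method [van der Vaart 1998].

Section 2 sets up the model and Section 3 treats mechanisms that read only the count. Sections 4, 5 and 6 present and analyze the mechanism that reads records. Section 7 discusses the results and Section 8 concludes. The appendices contain the proofs.

## 2 PRELIMINARIES

A dataset $D$ has rows $d^1,\dots,d^n\in\{0,1\}^T$, and the count at time $t$ is $Z_t=\sum_i d_t^i$. A *real-time mechanism* $\mathcal A$ releases $X_{1:T}$, where $X_t$ is a function of the first $t$ columns of $D$ and an independent random seed. It is a *count mechanism* if $X_t$ depends on these columns only through $Z_{1:t}$.

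### 2.1 Binomial AR(1) process

Fix $p,\rho\in(0,1)$. The rows are independent stationary Markov chains with
$$\Pr(d_t=1)=p,\qquad p_j:=\Pr(d_t=1\mid d_{t-1}=j)=p+\rho(j-p).$$
Then $Z_{1:T}$ is a Binomial AR(1) process [McKenzie 1985] with variance $\sigma^2=np(1-p)$. We call the chain *balanced* if $p=1/2$.

Put $s=\sqrt{1-\rho^2}$. For any row $d$, let $y_t=(d_t-p)/\sqrt{p(1-p)}$ and define its *innovations* by
$$\xi_1(d)=y_1,\qquad \xi_t(d)=(y_t-\rho y_{t-1})/s\quad(t\ge2).$$
Write $\xi^i=\xi(d^i)$ and $U=n^{-1/2}\sum_i\xi^i$. Note that $U$ is a function of the count.

### 2.2 Differential privacy

Let $D_\alpha$ denote Rényi divergence, with $D_1$ the Kullback–Leibler divergence.

**Definition 2.1.** A mechanism is *$\mu$-private* if $D_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\alpha\mu^2/2$ for all $\alpha\ge1$ and all $D,D'$ that differ in one row. It is *$\mu$-deletion-private* if, in addition, for each $i$ and each value of the other rows there is a law $Q$ with $D_\alpha(\mathcal A(D)\|Q)\le\alpha\mu^2/8$ for all $\alpha\ge1$ and all values of row $i$.

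The first notion is $\mu^2/2$-concentrated differential privacy [Bun and Steinke 2016]. It is the moment bound from which [Zhang et al. 2021, Theorem 5.1] is derived. The second holds for any mechanism that is $\mu^2/8$-concentrated private under adding or removing a person. Both are required for all datasets. The Markov model is used only to measure accuracy.

Two Gaussians with covariance $I$ and means at distance $\mu$ have $D_\alpha=\alpha\mu^2/2$. The least $\delta$ for which they satisfy the $(\epsilon,\delta)$ inequality is [Balle and Wang 2018]
$$\delta_\mu(\epsilon)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu),$$
which increases strictly from 0 to 1 with $\mu$.

### 2.3 Mean squared error

Define
$$\operatorname{err}(\mathcal A)=\frac1{T\sigma^2}\sum_{t=1}^T\mathbb E(X_t-Z_t)^2 .$$
All limits of errors are taken with $p,\rho,\mu$ fixed and
$$n,T\to\infty,\qquad \frac{T}{\mu^2\sigma^2}\to\eta\in(0,\infty). \tag{1}$$
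Thus $\eta$ is the error of adding independent Gaussian noise to each count. We also write
$$\lambda=4p(1-p)\eta=\lim\frac{4T}{\mu^2n}.$$

## 3 BASELINE APPROACH: READING ONLY THE COUNT

Let $E_{\rm cnt}$ be the positive root of
$$\rho^2E^2+s^2(1+\eta)E-s^2\eta=0, \tag{2}$$
and let $w=E_{\rm cnt}/\eta\in(0,1)$. Starting from $X_0=np$, release
$$X_t=(1-w)\big(np+\rho(X_{t-1}-np)\big)+wZ_t+\mathcal N(0,w^2T/\mu^2), \tag{3}$$
with independent noise at each step. This is the rule of [Zhang et al. 2021, Algorithm 2] with constant weight $w$ and with its prediction coefficient replaced by $\rho$.

**Theorem 3.1.** *The following hold in the limit (1).*

*(i) Rule (3) is $\mu$-deletion-private, and its error tends to $E_{\rm cnt}$.*

*(ii) Every sequence of $\mu$-private count mechanisms has $\liminf\operatorname{err}\ge E_{\rm cnt}$.*

*(iii) If $p=1/2$, every sequence of $(\epsilon,\delta)$-differentially private count mechanisms has $\liminf\operatorname{err}\ge(1-\delta/\delta_\mu(\epsilon))E_{\rm cnt}$. Here $\mu>0$ is arbitrary and determines $\eta$ through (1).*

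The lower bounds rest on the next lemma. Seen through the count, one row acts as a Gaussian shift of bounded size, however atypical that row is.

**Lemma 3.2.** *For $v\in\{0,1\}^T$, let $L_v$ be the likelihood ratio of $Z_{1:T}$ when row $n$ is fixed at $v$, relative to the model of Section 2.1. Under that model and (1), uniformly in $v$,*
$$\log L_v=\frac{\langle\xi(v),U\rangle}{\sqrt n}-\frac{\|\xi(v)\|^2}{2n}+o_P(1),$$
*and the variables $L_v$ are uniformly integrable.*

We apply the lemma to a row with correlation $\rho(1-w)$. This row changes state at the rate at which (3) forgets its past.

## 4 THE PROPOSED APPROACH: READING THE RECORDS

The mechanism filters each person's innovations, adds the results and perturbs the sum. It then filters the noisy sum once more.

### 4.1 The filter

Write $\int$ for the average over $\omega\in[-\pi,\pi]$. Let $\psi_j=s\rho^j$ for $j\ge0$. Its generating function is $\Psi(\zeta)=s/(1-\rho\zeta)$, and $S(\omega)=|\Psi(e^{i\omega})|^2$ is the normalized spectral density of a row.

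Let $h>0$ be the unique solution of $\int(\sqrt{S+h^2}-h)=2h/\lambda$, and set
$$\kappa=\exp\Big(-2\int S\,\operatorname{arsinh}\frac h{\sqrt S}\Big),\qquad E_{\rm rec}(\lambda)=1-\kappa. \tag{4}$$
Let $R(\zeta)=\sum_{j\ge0}r_j\zeta^j$ be the outer function whose modulus on the unit circle is
$$|R|=\sqrt\kappa\,\big(\sqrt{S+h^2}-h\big).$$
Explicitly, $R=\exp(c_0+2\sum_{j\ge1}c_j\zeta^j)$, where the $c_j$ are the Fourier coefficients of $\log|R|$. Since $\log|R|$ is smooth and even, the functions $R$, $1/R$, $\sqrt R$ and $R/|R|$ have real, absolutely summable coefficients. Let $(k_j)_{j\ge0}$ be those of $\sqrt R$, and let $(\theta_j)_{j\in\mathbb Z}$ be those of $R/|R|$.

**Lemma 4.1.** *Let $\tau=\lambda\int|R|$. Then $\psi_j-r_j=\tau\theta_j$ for all $j\ge0$. Moreover,*
$$E_{\rm rec}(\lambda)=\min_{\tilde r}\ \|\psi-\tilde r\|^2+\lambda\Big(\int|\tilde R|\Big)^2, \tag{5}$$
*where $\tilde r$ ranges over square-summable sequences indexed by $j\ge0$ and $\tilde R$ is its generating function. The minimum is attained at $r$.*

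### 4.2 The release

**Algorithm 1: Real-Time Release from Records**

**Input:** $n,T,p,\rho,\mu$ and the filter $k$. Set $C^2=(T+T^{4/5})\|k\|^2$.

**For** $t=1,\dots,T$:

1. For each person $i$, compute $F_t^i=\sum_{j<t}k_j\xi^i_{t-j}$.
2. Set $\bar F_t^i=F_t^i$ if $\sum_{u\le t}(F_u^i)^2\le C^2$, and $\bar F^i_t=0$ otherwise.
3. Compute $Y_t=\sum_i\bar F_t^i+\mathcal N(0,4C^2/\mu^2)$ with fresh noise.
4. **Release** $X_t=np+\sqrt{p(1-p)}\sum_{j<t}k_jY_{t-j}$.

Like (3), the algorithm uses one noisy sum per step. Each summand depends only on one person's own history.

## 5 PRIVACY ANALYSIS

Step 2 bounds the contribution of every row, whether or not it follows the model.

**Theorem 5.1.** *For all $n$ and $T$, Algorithm 1 is $\mu$-deletion-private. It is also $(\epsilon,\delta_\mu(\epsilon))$-differentially private for every $\epsilon\ge0$.*

## 6 ACCURACY ANALYSIS

**Theorem 6.1.** *In the limit (1), the error of Algorithm 1 tends to $E_{\rm rec}(\lambda)$.*

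The next theorem applies to every real-time use of the records.

**Theorem 6.2.** *In the limit (1), a sequence of real-time mechanisms satisfies*
$$\liminf\operatorname{err}\ \ge\ E_{\rm rec}(\lambda/K)\ \ge\ E_{\rm rec}(\lambda)/K$$
*in each of the following cases:*

*(i) the mechanisms are $\mu$-deletion-private, and $K=1$;*

*(ii) they are $\mu$-private, and $K=4$;*

*(iii) they are $\mu$-private, $p=1/2$, $\mu\le1$, and $K=1+C_0\mu$, where $C_0$ is an absolute constant.*

We can now compare the two kinds of access.

**Corollary 6.3.** *We always have $E_{\rm rec}(\lambda)<E_{\rm cnt}$. As $\rho\to1$ with $p$ and $\eta$ fixed,*
$$E_{\rm cnt}\sim\sqrt{2\eta(1-\rho)},\qquad E_{\rm rec}(\lambda)\sim\frac{2\lambda}{\pi^2}(1-\rho)\log^2\frac1{1-\rho}.$$
*For $p=1/2$, the ratio of the optimal limiting errors is also unbounded as $\rho\to1$ under $(\epsilon,\delta)$-differential privacy, for any fixed $\epsilon>0$, $\delta\in(0,1)$ and $\lim T/n\in(0,\infty)$.*

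For example, take $p=1/2$, $\rho=0.999$ and $\eta=0.01$. Then $E_{\rm cnt}\approx3.6\times10^{-3}$, while choosing $\tilde r=\psi$ in (5) gives $E_{\rm rec}<1.7\times10^{-4}$.

## 7 DISCUSSION

**The earlier accuracy formula:** [Zhang et al. 2021, Theorem 6.1] gives an error formula for Gaussian data, by an argument that uses only second moments. Letting its weight tend to zero at fixed privacy would give relative error $1-\rho^2$. For $\rho$ near one, this is below both of our lower bounds. The cause is that its proof computes the prediction error as if the previous release were the previous true value plus noise. That holds only when the previous weight is one.

**Limitations:** The accuracy results are asymptotic, and the limit $\rho\to1$ is taken after (1). The two mechanisms use the true $p$ and $\rho$. The lower bounds also cover mechanisms that must learn them. Under replacement privacy alone, we determine the optimum with records only up to the factors in Theorem 6.2(ii) and (iii).

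## 8 CONCLUSION

In the limit (1), a Kalman-tuned version of the rule of Zhang, Khalili and Liu is the best way to release a Binomial AR(1) count when only the count is read. Further improvement requires the records. With them the gain is unbounded as the correlation grows, and formula (4) gives the optimal error under deletion privacy.

## APPENDIX

## A COMMON TOOLS

Constants in $O(\cdot)$ may depend on $p,\rho,\mu,\eta$ unless stated otherwise. A vector in $\mathbb R^T$ is extended by zero before it is convolved with a filter. Norms and inner products of the resulting vectors use only $t=1,\dots,T$.

### A.1 Moments of the innovations

For a random row, the $\xi_t$ are bounded martingale differences of variance one. By Hoeffding's inequality, $\max_t|U_t|\le T^{1/4}$ outside an event of probability $\exp(-\Omega(\sqrt T))$. The same holds if one row is left out of $U$.

If $(H,H')$ is $n^{-1/2}$ times a sum of $n$ independent copies of a bounded centered pair, expanding gives
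$$\operatorname{Cov}(H^2,H'^2)=2\operatorname{Cov}(H,H')^2+O(1/n).$$
Chebyshev's inequality then gives, in probability,
$$\frac{\|f*U\|^2}T\to\|f\|^2,\qquad \frac1T\sum_t c_t(U_t^2-1)\to0, \tag{6}$$
for each summable filter $f$, and uniformly over bounded deterministic weights $c_t$.

**Lemma A.1.** *For a random row and deterministic $c$ with $\|c\|_\infty\le1/2$,*
$$\log\mathbb E\exp\langle c,\xi\rangle\le\tfrac12\|c\|^2\big(1+O(\|c\|_\infty)\big).$$

*Proof.* Assume $c\ne0$. Let $\upsilon_t$ be the conditional variance of $\xi_t$ given the past. Then $\upsilon_1=1$. For $t\ge2$, $\upsilon_t-1$ is a centered function of $d_{t-1}$, hence a constant multiple of $y_{t-1}$.

Take conjugate exponents $u'=1/\|c\|_\infty$ and $u=1/(1-\|c\|_\infty)\le2$. Successive conditioning gives
$$\mathbb E\exp\Big(u\langle c,\xi\rangle-\frac{u^2}2\sum_t c_t^2\upsilon_t\Big)\le\exp O\Big(\sum_t|c_t|^3\Big).$$
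The sum $\sum_tc_t^2(\upsilon_t-1)$ is a linear form in $\xi$ whose coefficients have squared norm $O(\sum_t c_t^4)$. Hölder's inequality and Azuma's bound on the moment generating function now give
$$\log\mathbb E\exp\langle c,\xi\rangle\le\frac u2\|c\|^2+O\Big(\sum_t|c_t|^3+u'\sum_tc_t^4\Big),$$
which implies the claim. ∎

### A.2 Decomposition of the error

Let $x=(X-np)/\sigma$. We have $(Z_t-np)/\sigma=(\psi*U)_t+(1-s)\rho^{t-1}U_1$. Hence, whenever the error is bounded,
$$\operatorname{err}=\mathbb E\|x-\psi*U\|^2/T+o(1).$$

In both lower bounds we assume $\|x\|_\infty\le T^{1/4}$. Clipping the output to this range is post-processing, and it raises the root mean squared error by at most $o(1)$. We also pass to a subsequence on which the error tends to its lower limit, which we may assume finite.

For a summable filter $f$ supported on $j\ge0$, put
$$m=x-f*U,\qquad q=(\psi-f)*U,\qquad \nu_T=\frac{\|m\|^2}T,\qquad b_T=\frac{\langle m,q\rangle}T .$$
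Then $\mathbb E\nu_T=O(1)$ and
$$\frac{\|x-\psi*U\|^2}T=\nu_T-2b_T+\frac{\|q\|^2}T. \tag{7}$$
The last term tends to $\|\psi-f\|^2$ in probability and in mean. Because the mechanism runs in real time, $m_t$ is determined by the seed and the first $t$ columns.

## B PROOFS

### B.1 Proof of Lemma 3.2

The count is a Markov chain under both laws. Thus $L_v=\prod_t\ell_t$, where $\ell_t$ is the ratio of transition probabilities at step $t$. Bayes' rule gives $\ell_1=1+\xi_1(v)U_1/\sqrt n$.

For $t\ge2$, condition on a value of $Z_{t-1}$ with $|Z_{t-1}-np|\le n^{2/3}$. Then $Z_t$ is a sum of independent Bernoulli variables of two types, with means $p_0$ and $p_1$. Let $W_j$ be the centered sum of those of type $j$, and let $\upsilon_j=\Theta(n)$ be its variance. Put $G_j=\mathbb E[W_j\mid Z_t]/\upsilon_j$.

A given variable of type $j$ equals one with probability $p_j+p_j(1-p_j)G_j$ given $Z_t$. Fixing row $n$ fixes one variable of type $j=v_{t-1}$ at $v_t$. By Bayes' rule,
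$$\ell_t=1+(v_t-p_j)G_j.$$

We next show that $G_0$ and $G_1$ nearly agree. Let $Z'$ be $Z_t$ with one variable of each type removed, and let $\nabla$ be the forward difference. For any function $\phi$,
$$\mathbb E[G_j\phi(Z_t)]=\mathbb E\nabla\phi(Z')+p_{1-j}\mathbb E\nabla^2\phi(Z'),\qquad \frac{\mathbb E[W_0W_1\phi(Z_t)]}{\upsilon_0\upsilon_1}=\mathbb E\nabla^2\phi(Z').$$
Therefore $G_0-G_1=\rho\,\mathbb E[W_0W_1\mid Z_t]/(\upsilon_0\upsilon_1)$, which has $L^2$ norm $O(1/n)$.

We also have
$$\upsilon_0G_0+\upsilon_1G_1=\sigma sU_t,\qquad \upsilon_0+\upsilon_1=\sigma^2s^2\big(1+O(n^{-1/3})\big),$$
and $v_t-p_j=s\sqrt{p(1-p)}\,\xi_t(v)$. It follows that
$$\ell_t=1+\xi_t(v)U_t/\sqrt n+\varrho_t,$$
where $\varrho_t$ has conditional mean zero and conditional $L^2$ norm $O(n^{-5/6})$.

Set $\varrho_t=0$ when $Z_{t-1}$ is outside the stated range. With probability $1-o(1)$ this never happens. Both $\sum_t\varrho_t$ and $\sum_t\varrho_t^2$ are $o_P(1)$. Hence $\max_t|\ell_t-1|=o_P(1)$, and (6) gives $\sum_t(\ell_t-1)^2=\|\xi(v)\|^2/n+o_P(1)$. Expanding the logarithms proves the formula.

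The linear term in the formula is a normalized sum of the independent variables $\langle\xi(v),\xi^i\rangle/\sqrt n$. These have variance $\|\xi(v)\|^2/n=O(1)$ and bounded fourth moments. Along any sequence on which that variance converges, the central limit theorem shows that $L_v$ converges in law to a variable of mean one. Since $L_v\ge0$ and $\mathbb EL_v=1$, uniform integrability follows. ∎

### B.2 Proof of Theorem 3.1

Put
$$a=\rho(1-w),\qquad B=\frac{(1-w)^2s^2}{1-a^2},\qquad N=\frac{w^2\eta}{1-a^2}.$$
Equation (2) is equivalent to $E_{\rm cnt}=(1-w)(\rho^2E_{\rm cnt}+s^2)$. Together with $E_{\rm cnt}=w\eta$, this gives
$$(1-a\rho)E_{\rm cnt}=(1-w)s^2,\qquad B+N=E_{\rm cnt}. \tag{8}$$

**Part (i).** Rule (3) post-processes $Z+\mathcal N(0,TI/\mu^2)$. Replacing a row moves $Z$ by at most $\sqrt T$, and replacing it by the constant $1/2$ moves $Z$ by $\sqrt T/2$. This proves privacy. The relative errors $E_t$ at successive steps satisfy $E_t=a^2E_{t-1}+(1-w)^2s^2+w^2T/(\mu\sigma)^2$, so their average tends to $B+N$.

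**Part (ii).** Let $g_j=wa^j$ for $j\ge0$, and use Appendix A.2 with $f=g*\psi$. Then $(\psi-f)_j=(1-w)sa^j$, so $\|\psi-f\|^2=B$.

*Step 1: two neighboring datasets.* Let $(V_t)_{t\in\mathbb Z}$ be a stationary symmetric $\pm1$ Markov chain with correlation $a$, independent of everything else. Define
$$\Gamma_t=\frac{V_t-aV_{t+1}}{\sqrt{1-a^2}},\qquad\text{so that}\qquad V_t=\sqrt{1-a^2}\sum_{j\ge0}a^j\Gamma_{t+j}.$$
Read backwards in time, the $\Gamma_t$ are bounded martingale differences with conditional variance exactly one.

We compare the datasets whose last row is $v^+=(1+V)/2$ or $v^-=(1-V)/2$. We call the model with $n$ ordinary rows and an independent $V$ the null model. For $t\ge2$,
$$\frac{\xi_t(v^\pm)}{\sqrt n}=\frac{(1-\rho)(1-2p)\pm(V_t-\rho V_{t-1})}{2\sigma s}.$$
By the ergodic theorem, $\|\xi(v^\pm)\|^2/n$ tends to a constant that is the same for both signs. Under the null model, Lemma 3.2 therefore gives
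$$\log L_{v^\pm}=J_0\pm J+o_P(1),\qquad J=\frac1{2\sigma s}\sum_{t=1}^T(V_t-\rho V_{t-1})U_t.$$
Here $J_0$ is tight and depends only on $U$. It is constant if $p=1/2$.

*Step 2: the limit under the null model.* Let $A=\langle\Gamma,m\rangle/\sqrt T$. Expanding $V$ in terms of $\Gamma$ and using (8),
$$J=\frac{\sqrt{1-a^2}}{2\sigma}\sum_{t\ge0}\Gamma_t\Big(\frac{q_t}{E_{\rm cnt}}-\frac\rho sU_{t+1}\Big),$$
where $q=(\psi-f)*U$ is now evaluated at every $t$.

Given $(U,x)$, the variance of $A$ is $\nu_T$. By (6), the conditional variance of $J$ tends in probability to a constant $\varsigma$. Real-time operation makes $\sum_tm_tU_{t+1}$ a martingale with second moment $O(T)$. Since $\sqrt T/\sigma\to\mu\sqrt\eta$, we obtain
$$\operatorname{Cov}(A,J\mid U,x)=\frac{\mu b_T}{2\sqrt N}+o_P(1).$$

For deterministic $c$, successive conditioning gives
$$\mathbb E\exp\Big(i\sum_t c_t\Gamma_t\Big)=\exp(-\|c\|^2/2)+O\Big(\sum_t|c_t|^3\Big).$$
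The coefficients of $A$ and $J$ are uniformly $o_P(1)$, and their sums of squares are tight. Along a subsequence, $(\nu_T,b_T,J_0,A,J)$ thus has a limit in law, which we write $(\nu,b,J_0,A,J)$. Given $(\nu,b,J_0)$, the limiting pair $(A,J)$ is centered Gaussian with variances $\nu,\varsigma$ and covariance $\mu b/(2\sqrt N)$.

*Step 3: the limit on the two datasets.* When row $n$ is $v^\pm$, the law of $(V,Z,x)$ has density $L_{v^\pm}$ relative to the null model. This is where we use that the mechanism reads only the count.

By uniform integrability, the limit law of Step 2 is reweighted by $\exp(J_0\pm J)$. For both signs, the law of $(\nu,b,J_0)$ acquires the same positive density $\exp(J_0+\varsigma/2)$. The conditional law of $A$ becomes $\mathcal N(\pm\mu b/(2\sqrt N),\nu)$.

*Step 4: the attack.* Consider an observer who knows $V$, the first $n-1$ rows and the output. The observer computes $(\nu_T',b_T',A')$ as above, with $U$ replaced by $U'=n^{-1/2}\sum_{i<n}\xi^i$.

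Since $\|U-U'\|=O(1)$, the first two statistics change by $o_P(1)$. Apart from a geometrically decaying initial term, $\psi*(U-U')=(1-2p\pm V)/(2\sigma)$. The ergodic theorem then gives
$$A'-A\ \to\ \pm\frac{\mu\sqrt\eta}2\sum_{j\ge0}g_j\,\mathbb E[\Gamma_0V_{-j}]=\pm\frac{\mu\sqrt N}2 .$$
In the two limits, $(\nu,b)$ has a common law, and given $(\nu,b)$,
$$A'\sim\mathcal N\Big(\pm\frac{\mu(N+b)}{2\sqrt N},\ \nu\Big).$$
The two means are $M=\mu|N+b|/\sqrt{N\nu}$ standard deviations apart, with the convention $0/0=0$.

*Step 5: privacy.* Given $V$ and the other rows, the two datasets are neighbors. The two laws of the observer's statistics thus have $D_\alpha\le\alpha\mu^2/2$. Rényi divergence is jointly lower semicontinuous under weak convergence [van Erven and Harremoës 2014]. Writing $\tilde{\mathbb E}$ for expectation under the reweighted law, we get
$$\tilde{\mathbb E}\exp\big(\alpha(\alpha-1)M^2/2\big)\le\exp\big(\alpha(\alpha-1)\mu^2/2\big)\qquad(\alpha>1).$$
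Letting $\alpha\to\infty$ shows that $M\le\mu$ almost surely. This also holds in the null limit, because the density in Step 3 is positive.

On the event $M\le\mu$ we have $\nu\ge(N+b)^2/N\ge N+2b$. The limit in law of (7) is then $\nu-2b+B\ge N+B=E_{\rm cnt}$. Fatou's lemma proves (ii).

**Part (iii).** Steps 1–4 do not use privacy. For $p=1/2$ the density in Step 3 is constant, and hence equal to one.

The $(\epsilon,\delta)$ inequality passes to weak limits for continuous tests with values in $[0,1]$, and then to all tests by approximation. Using the best Gaussian test for each $(\nu,b)$ gives $\mathbb E\,\delta_M(\epsilon)\le\delta$. Hence $\Pr(M>\mu)\le\delta/\delta_\mu(\epsilon)$. On the complementary event the limit of (7) is at least $E_{\rm cnt}$, and Fatou's lemma applies again. ∎

### B.3 Proof of Lemma 4.1

The definition of $h$ gives $\tau=2h\sqrt\kappa$, so $|R|(|R|+\tau)=\kappa S$. With $H=\Psi/R$, this says that on the circle
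$$R+\tau R/|R|=\kappa\Psi\overline H. \tag{9}$$
The function $S$ is the Poisson kernel at $\rho$, and $\log|H|=-\frac12\log\kappa+\operatorname{arsinh}(h/\sqrt S)$. By (4),
$$H(\rho)=\exp\int S\log|H|=1/\kappa.$$
For $j\ge0$, the $j$th Fourier coefficient of $\Psi\overline H$ is $\sum_l\psi_{j+l}H_l=\psi_jH(\rho)$. Comparing coefficients in (9) gives $r_j+\tau\theta_j=\psi_j$.

For any $\tilde r$,
$$\lambda\Big(\int|\tilde R|\Big)^2\ge2\tau\int|\tilde R|-\frac{\tau^2}\lambda\ge2\tau\langle\theta,\tilde r\rangle-\frac{\tau^2}\lambda=2\langle\psi-r,\tilde r\rangle-\frac{\tau^2}\lambda,$$
with equality at $\tilde r=r$. Adding $\|\psi-\tilde r\|^2$ to the right side gives a quadratic that is minimized at $r$. Hence $r$ attains the minimum in (5). The minimum value is
$$\|\psi-r\|^2+\langle\psi-r,r\rangle=1-\langle\psi,r\rangle=1-sR(\rho)=1-\kappa,$$
because $R(\rho)=\kappa\Psi(\rho)=\kappa/s$. ∎

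### B.4 Proof of Theorem 5.1

The vector $\bar F^i$ depends only on row $i$ and has norm at most $C$. Replacing a row moves the mean of $Y$ by at most $2C$, and omitting it moves the mean by at most $C$. These distances are $\mu$ and $\mu/2$ noise standard deviations. The claims follow from the Gaussian formulas of Section 2.2, since $X$ is a function of $Y$. ∎

### B.5 Proof of Theorem 6.1

First ignore step 2. Since $k*k=r$, the normalized output is $r*U$ plus independent noise. The average variance of this noise tends to $\lambda\|k\|^4=\lambda(\int|R|)^2$. By Lemma 4.1, the error tends to $E_{\rm rec}(\lambda)$.

It remains to bound the effect of step 2. For one random row,
$$\|F\|^2=\sum_{j,l}k_jk_l\sum_{t\le T}\xi_{t-j}\xi_{t-l}.$$
Each inner sum has variance $O(T)$. For $j\ne l$ it is a martingale with bounded increments, and for $j=l$ its terms have geometrically decaying covariances. Since $k$ is summable, $\operatorname{Var}\|F\|^2=O(T)$. Also $\mathbb E\|F\|^2\le T\|k\|^2$.

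By Chebyshev's inequality, a row is stopped with probability $\beta=O(T^{-3/5})$. The $F_t^i$ are bounded and the rows are independent, so uniformly in $t$,
$$\mathbb E\Big(n^{-1/2}\sum_i(F^i_t-\bar F_t^i)\Big)^2=O(\beta+n\beta^2)=o(1).$$
Convolution with $k$ preserves this bound. ∎

### B.6 Proof of Theorem 6.2

We first bound the correlation between the output and one row.

**Lemma B.1.** *Let $c\in\mathbb R^T$ be a function of the output and the rows other than $i$, with $\|c\|_\infty=O(T^{-1/4})$ and $\mathbb E\|c\|^2=O(1)$. In each case of Theorem 6.2,*
$$\mathbb E\langle c,\xi^i\rangle\le\tfrac12\mathbb E\|c\|^2+K\mu^2/8+o(1),$$
*where the $o(1)$ term is uniform in $i$.*

*Proof.* Let $\mathcal F$ be generated by the output and the other rows. We use the Donsker–Varadhan inequality $\mathbb E_P\phi\le D_1(P\|P')+\log\mathbb E_{P'}e^\phi$, with $P$ the posterior of row $i$ given $\mathcal F$ and $P'$ its prior. Together with Lemma A.1, it gives
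$$\mathbb E\langle c,\xi^i\rangle\le I(d^i;X\mid\text{other rows})+\tfrac12\mathbb E\|c\|^2+o(1).$$
The mutual information is at most $\mathbb E D_1(\mathcal A(D)\|Q)$ for any $Q$ that depends only on the other rows. In case (i) this is at most $\mu^2/8$. In case (ii), let $Q$ be the output law with row $i$ set to zero, which gives $\mu^2/2$.

In case (iii), complementing row $i$ preserves its prior and negates $\xi^i$. Let $\ell$ be the log-likelihood ratio of the output between the true row and its complement, and put $\beta=\tanh(\ell/2)$. Given $\mathcal F$ and the unordered pair $\{d^i,1-d^i\}$, the conditional means of $\xi^i$ and $\ell$ are $\beta\xi^i$ and $\beta\ell$. Hence
$$\mathbb E\beta^2\le\tfrac12\mathbb E\beta\ell=\tfrac12\mathbb E\ell\le\mu^2/4.$$
Privacy gives $\mathbb Ee^{u\ell}\le e^{u(u+1)\mu^2/2}$ for $u\ge0$ and for $u\le-1$. Taking $u=\pm1/\mu$ shows that $\mathbb E\beta^4=O(\mu^4)$, with an absolute constant.

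Put $\varrho^2=\|c\|^2+T^{-1/4}$ and $H=\langle c,\xi^i\rangle/\varrho$. If $c$ is held fixed and the row is drawn from its prior, then $\mathbb EH^2\le1$. For large $T$, Lemma A.1 also gives $\mathbb EH^4\le24\,\mathbb E\cosh H\le81$.

Let $\chi^2$ be the chi-squared divergence of the posterior given $\mathcal F$ from the prior. By Cauchy–Schwarz, $\mathbb E[H^2\mid\mathcal F]\le1+9\chi$. The mean of $\chi^2$ equals the mean chi-squared divergence of $\mathcal A(D)$ from its average over row $i$. By convexity and the bound on $D_2$, this is at most $e^{\mu^2}-1$. Therefore
$$\begin{aligned}\mathbb E\langle c,\xi^i\rangle=\mathbb E[\varrho\beta H]&\le\tfrac12\mathbb E\varrho^2+\tfrac12\mathbb E\big(\mathbb E[\beta H\mid\mathcal F]\big)^2\\&\le\tfrac12\mathbb E\varrho^2+\tfrac12\mathbb E[\beta^2(1+9\chi)]\\&\le\tfrac12\mathbb E\varrho^2+\mu^2/8+O(\mu^3),\end{aligned}$$
again with an absolute constant. ∎

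To prove the theorem, take $R,r,\theta,\tau$ from Section 4.1 with $\lambda'=\lambda/K$ in place of $\lambda$. Use Appendix A.2 with $f=r$. Real-time operation gives $\mathbb E[m_tU_u]=0$ for $u>t$. The coefficients $\theta_j$ with $j<0$ therefore contribute nothing to $\mathbb E\langle m,\theta*U\rangle$, and Lemma 4.1 gives
$$\tau\,\mathbb E\langle m,\theta*U\rangle=\mathbb E\langle m,q\rangle=T\,\mathbb Eb_T. \tag{10}$$

Let $\Theta=(\theta_{t-u})_{t,u\le T}$. Its operator norm is at most one, because $R/|R|$ has modulus one. Define
$$m^i=m+n^{-1/2}\,r*\xi^i,\qquad c^i=\frac{\Theta^{\mathsf T}m^i}{\tau\sqrt n}.$$
The added term removes row $i$ from $r*U$. Thus $c^i$ depends only on the output and the other rows.

Since $r$ and $\theta$ are summable, $\|c^i\|_\infty=O(T^{-1/4})$ outside the exceptional event of Appendix A.1 for the other rows. All quantities here are polynomially bounded in $T$, so setting $c^i=0$ on that event changes the expectations below by $o(1)$. Lemma B.1 therefore applies.

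By (10) and $\langle r,\theta\rangle=\int|R|$,
$$\frac1n\sum_i\mathbb E\langle c^i,\xi^i\rangle=\frac{\mathbb E\langle m,\theta*U\rangle+\mathbb E\langle r*\xi^1,\theta*\xi^1\rangle}{\tau n}=\frac T{\tau^2n}\Big(\mathbb Eb_T+\tau\int|R|+o(1)\Big).$$
Also $\mathbb E\|c^i\|^2\le\frac T{\tau^2n}(\mathbb E\nu_T+o(1))$. Average Lemma B.1 over $i$ and multiply by $2\tau^2n/T$ to get
$$2\mathbb Eb_T+2\tau\int|R|\le\mathbb E\nu_T+\tau^2/\lambda'+o(1).$$
Since $\tau=\lambda'\int|R|$, this says that $\mathbb E(\nu_T-2b_T)\ge\lambda'(\int|R|)^2-o(1)$. By (7) and Lemma 4.1, $\liminf\operatorname{err}\ge E_{\rm rec}(\lambda')$. Finally, (5) gives $E_{\rm rec}(\lambda/K)\ge E_{\rm rec}(\lambda)/K$ for $K\ge1$. ∎

### B.7 Proof of Corollary 6.3

In (5), take $\tilde R=G\Psi$ with $G(\zeta)=w/(1-a\zeta)$ as in Appendix B.2. Since $a\ne\rho$, the functions $|G|$ and $|\Psi|$ are not proportional. Cauchy–Schwarz therefore gives $(\int|G\Psi|)^2<\int|G|^2=N/\eta$. As $\lambda\le\eta$, we obtain $E_{\rm rec}(\lambda)<B+N=E_{\rm cnt}$.

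Let $\gamma=1-\rho\to0$. Equation (2) gives $E_{\rm cnt}\sim s\sqrt\eta\sim\sqrt{2\eta\gamma}$.

For fixed $\beta\in(0,1]$, let $I_\beta=\int\sqrt S\,\mathbf 1_{|\omega|\le\pi\beta}$. Since $S=s^2/(\gamma^2+4\rho\sin^2(\omega/2))$,
$$I_\beta\sim\frac{\sqrt{2\gamma}}\pi\log\frac1\gamma .$$
Taking $\tilde r=\psi$ in (5) gives $E_{\rm rec}(\lambda)\le\lambda I_1^2$. In the other direction, two applications of Cauchy–Schwarz give
$$I_\beta\le\sqrt\beta\,\|\psi-r\|+\int|R|\le\sqrt{(\beta+1/\lambda)E_{\rm rec}(\lambda)} .$$
Letting $\gamma\to0$ and then $\beta\to0$ proves the asymptotic formula for $E_{\rm rec}$.

For the last claim, choose $\mu_0$ with $\delta_{\mu_0}(\epsilon)=\delta$. Algorithm 1 with parameter $\mu_0$ is $(\epsilon,\delta)$-differentially private and has limiting error $O(\gamma\log^2(1/\gamma))$. Theorem 3.1(iii) with $\mu=2\mu_0$ shows that $(\epsilon,\delta)$-differentially private count mechanisms have limiting error $\Omega(\sqrt\gamma)$. ∎
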